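# Provably Convergent Computation of Information Bottleneck Beyond Finite Alphabets: A Finite-Length Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information Bottleneck (IB) compresses an observation $X$ into a representation $T$ that remains informative about a target $Y$. The Alternating Bregman Projection (ABP) algorithm of Chen et al. solves a semi-relaxed form of this problem, and was stated to converge to a local minimum on finite alphabets. In this paper, we develop a convergence theory that allows continuous alphabets. Under a divergence condition on the source, the iterates converge in total variation at a polynomial rate if $T$ is finite, $X$ is finite, or $Y$ is binary. This requires bounded multipliers, which we establish at almost every threshold for several classes of sources. For finite sources we need neither condition: ABP converges at every threshold, with a trajectory length bounded independently of the initialization and of the alphabet of $T$. Finally, the limit is a global minimum when $X$ is binary and the divergence condition holds. For ternary $X$, an open set of initializations can lead to a point that is not even a local minimum.

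## I. Introduction

The IB problem of Tishby, Pereira and Bialek [1] asks how far an observation $X$ can be compressed without losing too much information about $Y$. Over Markov chains $Y\leftrightarrow X\leftrightarrow T$, the answer is the relevance-compression (RI) function
$$R(I)=\inf_{P_{T|X}}\{I(T;X):\ I(T;Y)\ge I\}.\tag{1}$$

In applications such as channel quantization and classification, $X$ is usually continuous. The problem is NP-hard already on finite alphabets [3], and it is solved in practice by local iterations. The Blahut-Arimoto (BA) iteration [1] fixes a Lagrange multiplier, and its objective values converge by monotonicity. Splitting methods [4]–[6] have convergent iterates, but they are different algorithms and are analyzed on finite alphabets.

Chen et al. [2] introduced the ABP algorithm, which adjusts the multiplier at every step to meet the threshold $I$. Their Theorem 2 states that, on finite alphabets, the iterates converge to a local minimum. Their descent estimate is our starting point. However, it gives only square-summable steps, while their proof uses summable steps. The proof also takes a limit of the multipliers, and passes from first-order conditions to local minimality.

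Recently, iterate convergence has been proved for several related methods. Chen, Fan and So [7], [8] treat finite-dimensional Bregman methods with subanalytic objectives and convex constraints. Salek and Hayashi [9] prove finite length for a wiretap iteration on finite, strictly positive channels, and exhibit a fixed point that is not a local optimum. Wang et al. [10] prove finite length for a descent method on Gaussian mixing measures through a uniform finite-dimensional gradient inequality. These results do not cover ABP, whose constraint is nonconvex and whose multipliers may diverge. For continuous $X$ and $Y$, moreover, even a single cluster has infinitely many parameters.

In this work, we correct and extend [2, Theorem 2] without changing the algorithm.

- Theorem 1 proves convergence at a polynomial rate on general alphabets. It assumes that the source satisfies (2) below, that $T$ or $X$ is finite or $Y$ is binary, and that the multipliers are bounded. Lemma 6 gives conditions for the last assumption, and BA does not need it (Corollary 1).
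- Theorem 2 covers every finite source, threshold and bottleneck alphabet, including zero transition probabilities and unbounded multipliers. The objective decreases by more than $\epsilon$ in only $O(\epsilon^{-1/2})$ iterations, uniformly in the initialization and the bottleneck alphabet. Monotonicity alone gives $O(\epsilon^{-1})$.
- Theorems 3 and 4 show that local minimality improves to global minimality for binary $X$ satisfying (2), and fails for ternary $X$.

The proofs build on the reduction of Simon [11], [12], the valley-curve argument of Kurdyka [13], and Carathéodory's theorem as used for cardinality bounds [14]. The main new steps are a gradient inequality in function space that survives vanishing clusters (Lemma 5), and a descent bound valid for arbitrarily large multipliers (Lemma 7).

## II. Problem Formulation

The alphabets $\mathcal X,\mathcal Y,\mathcal T$ are standard Borel spaces, and finite source alphabets contain no letters of probability zero. Write $p=P_X$, $q=P_Y$ and $s_x=P_{Y|X=x}$. We assume $0<I<I(X;Y)<\infty$ and set $\Delta=I(X;Y)-I$.

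An encoder $w=P_{T|X}$ with $F(w):=I(T;X)<\infty$ has a marginal $r=P_T$ and posterior densities $\pi_t$, defined by $P_{XT}=\pi_t(x)\,p(dx)\,r(dt)$. We call $w$ *positive* if $\pi>0$, and we call the points of $\mathcal T$ *clusters*. The decoders and the metric of $w$ are
$$z_t=\int s_x\,\pi_t(x)\,p(dx),\qquad d_t(x)=D(s_x\|z_t).$$
For any encoder $v$, let $\langle v,d\rangle=\iint d_t(x)\,v(dt|x)\,p(dx)$. Then $w$ is feasible for (1) exactly when
$$\sigma(w):=I(T;Y)-I=\Delta-\langle w,d\rangle\ge0 .$$
We write $\|v-w\|$ and $D(v\|w)$ for the $L^1$ distance and the divergence between the joint laws of $(X,T)$. On finite alphabets we use the indices of [2], namely $p_i$, $w_{ji}$, $r_j$, $z_{kj}$ and $d_{ij}$.

A source is *finite* if $\mathcal X$ and $\mathcal Y$ are finite. It is *regular* if there is a finite measurable function $b$ with
$$D(s_x\|s_{x'})\le b(x')\qquad\text{for all }x,x'.\tag{2}$$
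The function $b$ need not be bounded or integrable. Regular sources include:

- every source with finite $\mathcal Y$ and positive probabilities $s_x(y)$;
- every source with bounded information density;
- every bounded $X$ observed through additive Gaussian noise.

For a regular source, $s_x$ has a positive density $s_x(y)$ with respect to $q$. Let $Ag=\mathbb E[g(Y)|X]$ and $A^*h=\mathbb E[h(X)|Y]$. A posterior density $\pi$ then has metric $d_\pi(x)=D(s_x\|q)-(A\log A^*\pi)(x)$.

**Lemma 1.** *Let the source be regular and $C\ge1$.*

*(a) The functions $d_\pi$ with $\pi\le C$ are uniformly bounded. For each $\eta>0$ there is $B_\eta$ such that every encoder satisfies $r\{t:\sup_x d_t(x)\le B_\eta\}\ge1-\eta$.*

*(b) If densities $\pi_n\le C$ converge to $\pi$ in the weak-star topology, then $d_{\pi_n}\to d_\pi$ in $L^1(p)$. The convergence is uniform if also $\pi_n\ge1/C$.*

*(c) For $m\in L^\infty(q)$, the operator $h\mapsto A(mA^*h)$ is compact on $L^\infty(p)$.*

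*Proof.* Let $S=\{b\le b_0\}$. If a posterior gives $S$ mass at least $1/2$, convexity of the divergence gives $d_\pi\le b_0+\log2$. This applies to all $\pi\le C$ once $p(S^c)\le1/(2C)$. By Markov's inequality, it applies to clusters of total mass at least $1-\eta$ once $p(S^c)\le\eta/2$. This proves (a).

In particular $\sup_xD(s_x\|q)<\infty$, so the densities $s_x(\cdot)$ are uniformly integrable. Hence $A$ maps bounded, a.e. convergent sequences to uniformly convergent ones. Also, $A^*$ maps bounded, weak-star convergent sequences to bounded, a.e. convergent ones. These two facts give (c) and the second part of (b).

For the first part of (b), take $p(S^c)\le1/(2C)$. Jensen's inequality gives
$$-\log C\le-\log A^*\pi_n(y)\le\log2+2C\int_S\log^+\frac1{s_{x'}(y)}\,p(dx').$$
The right side is $q$-integrable, because $\mathbb E_q\log^+(1/s_{x'})\le D(q\|s_{x'})+1\le b_0+1$ on $S$. Dominated convergence completes the proof. ∎

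## III. Semi-Relaxed IB Model

The semi-relaxed model of [2] treats the encoder, the marginal and the decoders as independent variables:
$$\min_{v,r,z}\ f(v,r):=\int D\big(v(\cdot|x)\|r\big)\,p(dx)\quad\text{s.t.}\quad\langle v,d\rangle\le\Delta.\tag{3}$$
For fixed $v$, its own marginal minimizes $f$, and its own decoders minimize $\langle v,d\rangle$. Thus $F(v)\le f(v,r)$, and the constraint in (3) implies that $v$ is feasible.

Let $r$ and $d$ belong to an encoder $w$. For $\lambda\ge0$, with the convention $e^{-\lambda\cdot\infty}=0$, define
$$Z(x)=\int e^{-\lambda d_t(x)}r(dt),\qquad a_t=\frac{e^{-\lambda d_t}}Z,\qquad L(\lambda)=-\mathbb E_p\log Z-\lambda\Delta,$$
and let $w^\lambda(dt|x)=a_t(x)\,r(dt)$. Expanding $D(v\|w^\lambda)$ gives, whenever $\langle v,d\rangle<\infty$,
$$f(v,r)+\lambda(\langle v,d\rangle-\Delta)=L(\lambda)+D(v\|w^\lambda).\tag{4}$$
Consequently, the gap $e(w,\lambda):=F(w)-L(\lambda)$ satisfies
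$$e(w,\lambda)=D(w\|w^\lambda)+\lambda\sigma(w),\tag{5}$$
$$e(w,\lambda)\ge F(w)-f(v,r)-\lambda(\langle v,d\rangle-\Delta).\tag{6}$$
A feasible $w$ is *self-consistent* if $e(w,\lambda)=0$ for some $\lambda\ge0$. By (5), this means that the IB equation $w=w^\lambda$ and complementary slackness both hold.

**Lemma 2.** *Let $|\mathcal X|=M$. For every positive encoder $w$ and every $\lambda\ge0$, there is a positive encoder with $N_0=2M+3$ clusters and the same values of $F$, $\sigma$ and $e(\cdot,\lambda)$.*

*Proof.* Consider the bounded vector
$$\big(\pi_t,\ e^{-\lambda d_t},\ \mathbb E_p[\pi_t\log\pi_t],\ \mathbb E_p[\pi_td_t]\big)\in\mathbb R^{2M+2}.$$
Its mean under $r$ is $(\mathbf 1,Z,F,\Delta-\sigma)$. By Carathéodory's theorem, this mean is a convex combination of at most $N_0$ values of the vector. The corresponding posteriors and weights define the required encoder, after splitting clusters if there are fewer than $N_0$. ∎

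## IV. The Alternating Bregman Projection Algorithm

Throughout this section, $\mathcal X$ is finite or the source is regular.

### A. Algorithm and Descent Estimation

ABP starts from a positive feasible encoder $w^{(0)}$ with $F(w^{(0)})<\infty$. Given $w^{(n)}$, it forms the marginal, the metric and the function $L_n$, and sets
$$L_n'(\lambda_n)=0,\qquad w^{(n+1)}=(w^{(n)})^{\lambda_n}.$$
This is Algorithm 1 of [2], whose function $G$ is $L_n'$. The initialization in [2] is a pair $(r,z)$. If that pair is positive and the first root exists, the first encoder is positive and feasible.

Write $F_n=F(w^{(n)})$ and $\delta_n=F_n-F_{n+1}$. The next lemma extends the descent estimate of [2, Lemma 1].

**Lemma 3.** *Each root $\lambda_n\in(0,\infty)$ exists and is unique, and each iterate is positive and feasible. Moreover, $I\le F_{n+1}\le L_n(\lambda_n)\le F_n$ and*
$$\delta_n\ge e(w^{(n)},\lambda_n)=D(w^{(n)}\|w^{(n+1)})+\lambda_n\sigma(w^{(n)}).\tag{7}$$

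*Proof.* Let $w$ be positive and feasible. Then $d$ is finite a.e., and $L'(\lambda)=\langle w^\lambda,d\rangle-\Delta$ is continuous and nonincreasing on $(0,\infty)$. Since $\mathbb E_pd_t\ge I(X;Y)$ for every $t$, we have $L'(0+)\ge I>0$.

The same inequality, together with $\langle w,d\rangle\le\Delta$, shows that $d_t(x)$ is not a.e. a function of $x$ alone. Hence $L'$ is strictly decreasing, and positivity of $w$ gives
$$L'(\infty)=\mathbb E_p\operatorname{ess\,inf}_td_t-\Delta<\langle w,d\rangle-\Delta\le0 .$$
At the unique root, $w^\lambda$ is positive and feasible, and (4) gives $F(w^\lambda)\le f(w^\lambda,r)=L(\lambda)$. The rest follows from (5) and data processing. ∎

Let $F_*=\lim F_n$ and $u_n=F_n-F_*$.

**Lemma 4.** *Suppose that $\mathcal X$ or $\mathcal T$ is finite, or $|\mathcal Y|=2$. If $\sum_n\sqrt{\delta_n}<\infty$, then $w^{(n)}$ converges to a feasible $w^*$, and $\|w^{(n)}-w^*\|\le\sum_{k\ge n}\sqrt{2\delta_k}$. If $(\lambda_n)$ is also bounded, then $w^*$ is self-consistent and $F(w^*)=F_*$.*

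*Proof.* Convergence and the bound follow from (7) and Pinsker's inequality. Along a subsequence, the joint densities with respect to $p\times r^{(0)}$ and the marginal densities converge a.e., and $\pi_t^{(n)}\to\pi_t^*$ in $L^1(p)$ for $r^*$-a.e. $t$.

We may also assume $d^{(n)}\to d^*$ a.e. under $p\times r^*$. For finite $\mathcal X$ or binary $\mathcal Y$, this is continuity of the divergence as a map into $[0,\infty]$. In the remaining case it follows from Lemma 1(b). Fatou's lemma now gives $\langle w^*,d^*\rangle\le\Delta$, and lower semicontinuity gives $F(w^*)\le F_*$.

If $\lambda_n\to\lambda^*$ along a further subsequence, Fatou's lemma also gives $Z^*\le\liminf Z^{(n)}$. This inequality passes to $\mathbb E_p\log Z$, because $\mathcal X$ is finite or $Z^{(n)}$ is bounded below by Lemma 1(a). Therefore
$$0\le e(w^*,\lambda^*)\le F(w^*)-F_*+\lim e(w^{(n)},\lambda_n)\le0.\qquad∎$$

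For finite $\mathcal T$, convergence of $w^{(n)}$ includes convergence of $r^{(n)}$ and of every decoder with positive limiting mass. We make no claim about decoders whose mass vanishes.

### B. Convergence Analysis for Regular Sources

We extend $L$ to a function without normalization constraints. A *point* is a triple $(r,\lambda,g)$ with $r\in[0,\infty)^N\setminus\{0\}$, $\lambda>0$ and $g\in L^\infty(q)^N$. Define
$$V=\lambda I-1-\mathbb E_p\log\sum_jr_je^{\lambda Ag_j}+\sum_jr_j\big[1+\lambda(\mathbb E_qe^{g_j}-1)\big],$$
$$a_j=\frac{e^{\lambda Ag_j}}{\sum_lr_le^{\lambda Ag_l}},\qquad R_j=\lambda(e^{g_j}-A^*a_j).$$
These maps are analytic near every point. With $\langle h,k\rangle_r=\sum_jr_j\mathbb E_q[h_jk_j]$, the derivative of $V$ in $g$ is $\langle R,\cdot\rangle_r$. Let
$$\mathcal G=(\partial_\lambda V)^2+\sum_jr_j(\partial_{r_j}V)^2+\|R\|_r^2 .$$
When some $r_j$ vanishes, the Hessian of $V$ can have an infinite-dimensional kernel, so the usual Łojasiewicz–Simon theorem does not apply. We therefore apply the reduction of [11], [12] to $R$, with estimates that are uniform in $r$.

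**Lemma 5.** *Every point $P^\circ$ has a neighborhood on which $|V-V(P^\circ)|^\theta\le C\,\mathcal G$, for some $\theta\in(1,2)$ and some $C$.*

*Proof.* We may assume $\mathcal G(P^\circ)=0$. Let $J=\{j:R_j(P^\circ)\ne0\}$. Then $r_j^\circ=0$ on $J$, and $\sum_Jr_j\le C\mathcal G$ near $P^\circ$. Deleting these clusters changes $V$ and $\mathcal G$ by $O(\mathcal G)$, so we may assume $R(P^\circ)=0$. By continuity, it suffices to prove the inequality at points with all $r_j>0$.

*Step 1: a finite-rank correction.* The derivative $H=D_gR$ is
$$(Hh)_j=\lambda e^{g_j}h_j-\lambda^2A^*\Big(a_jAh_j-a_j\sum_lr_la_lAh_l\Big).$$
It is symmetric for $\langle\cdot,\cdot\rangle_r$. It has the form $\lambda e^g(\mathrm{Id}-U)$, where $U^2$ is compact by Lemma 1(c). Hence $H$ is Fredholm of index zero.

At $P^\circ$, the operator $H^\circ$ is block triangular. One diagonal block contains all $j$ with $r_j^\circ>0$, and each remaining $j$ has its own block. Every diagonal block is Fredholm by the same argument, and is symmetric for a positive definite $L^2$ inner product.

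Let $\Pi$ be the $L^2(q)$-orthogonal projection onto the finite-dimensional subspace of $L^\infty(q)$ spanned by all components of the kernels of these blocks. It acts on vectors componentwise. Suppose a diagonal block $B$ satisfies $(B+\mathrm i\Pi)h=0$. Pairing with $h$ and taking imaginary parts gives $\Pi h=0$. Then $Bh=0$, and so $h=\Pi h=0$.

Thus $H^\circ+\mathrm i\Pi$ is injective, and therefore invertible. Since $\Pi$ has finite rank, $H^\circ+\beta\Pi$ is invertible for all but finitely many $\beta$. Fix such a real $\beta$.

*Step 2: uniform weighted bounds.* By the analytic implicit function theorem, the map $g\mapsto R(r,\lambda,g)+\beta\Pi(g-g^\circ)$ has a local inverse $\Theta(r,\lambda,\cdot)$ near $0$, analytic in all variables. Its derivative $(H+\beta\Pi)^{-1}$ and the operator $H$ are locally bounded on $L^\infty$ and symmetric for $\langle\cdot,\cdot\rangle_r$.

By duality, a symmetric operator obeys the same bound in the weighted $L^1$ norm as in $L^\infty$. By Riesz–Thorin interpolation, both operators are therefore bounded in $\|\cdot\|_r$, with constants independent of $r$.

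*Step 3: reduction to finite dimension.* Fix $P=(r,\lambda,g)$ near $P^\circ$. Put $\xi=\beta\Pi(g-g^\circ)$ and
$$g_\tau=\Theta\big(r,\lambda,\xi+\tau R(P)\big),\qquad P_\tau=(r,\lambda,g_\tau),\qquad0\le\tau\le1,$$
so that $P_1=P$. By Step 2, both $\|\partial_\tau g_\tau\|_r$ and $\|R(P_\tau)\|_r$ are at most $C\|R(P)\|_r$. Hence $|V(P)-V(P_0)|\le C\mathcal G(P)$.

The derivatives of $\partial_\lambda V$ and $\sqrt{r_j}\,\partial_{r_j}V$ in a direction $h$ of the variable $g$ are
$$\langle\partial_\lambda R,h\rangle_r\quad\text{and}\quad\sqrt{r_j}\big(\mathbb E_q[R_jh_j]+\langle\partial_{r_j}R,h\rangle_r\big).$$
Both are $O(\|h\|_r)$, so $\mathcal G(P_0)\le C\mathcal G(P)$.

Set $r_j=\rho_j^2$. Then $\Gamma(\rho,\lambda,\xi)=V(P_0)$ is an analytic function of finitely many variables, and the chain rule gives $|\nabla\Gamma|^2\le C\mathcal G(P_0)$. Łojasiewicz's inequality for analytic functions [15] gives, locally, $|\Gamma-V(P^\circ)|^\theta\le C|\nabla\Gamma|^2$ for some $\theta\in(1,2)$. Combining these bounds proves the lemma. ∎

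**Theorem 1.** *Let the source be regular, and suppose that (i) $\mathcal T$ is finite, (ii) $\mathcal X$ is finite, or (iii) $|\mathcal Y|=2$. The other two alphabets are arbitrary. If $(\lambda_n)$ is bounded, then ABP converges to a self-consistent encoder $w^*$, and for some $\gamma>0$,*
$$\|w^{(n)}-w^*\|=O(n^{-\gamma}),\qquad F_n-F(w^*)=O(n^{-1-2\gamma}).$$

*Proof.* By Lemma 1(a), $1/C\le Z\le1$ and $a_t\le C$ at every step. Also $I\le L_n(\lambda_n)\le\lambda_nB_\eta-\log(1-\eta)$ for every $\eta$, so $\lambda_n$ is bounded away from zero.

With $c_t=\mathbb E_pa_t$, one step replaces $r$ by $c\,r$ and $\pi_t$ by $a_t/c_t$. Put $h_t=\|A^*(\pi_t-a_t)\|^2_{L^2(q)}$. The squared Hellinger distance is at most the divergence. Applying this to the laws of $T$ and of $(Y,T)$ at steps $n$ and $n+1$, and using (7), we obtain
$$\int(c_t-1)^2\,dr^{(n)}=O(\delta_n),\qquad\int_{\{t:\,A^*\pi_t\le C\}}h_t\,dr^{(n)}=O(\delta_n)\tag{8}$$
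for any fixed $C$.

We represent a decoder by $g_t=\log A^*\pi_t$. At a point made of such decoders, with $Z=\sum_jr_je^{-\lambda d_j}$, direct calculation gives
$$\begin{aligned}V&=-\mathbb E_p\log Z-\lambda\Delta+\sum_jr_j-1,\\ \mathcal G&\le\Big(\sum_jr_j\mathbb E_p[a_jd_j]-\Delta\Big)^2+(1+\lambda^2)\sum_jr_j\|e^{g_j}-A^*a_j\|_2^2 .\end{aligned}\tag{9}$$
Recall that $\lambda_n$ is chosen so that $\int\mathbb E_p[a_td_t]\,dr^{(n)}=\Delta$.

Let $\epsilon_n=u_{n-3}-u_{n+1}$. We claim that every subsequence has a further subsequence along which there are points $P_n$, with a fixed number of clusters, that converge to a point and satisfy
$$V(P_n)=L_n(\lambda_n)+O(\epsilon_n),\qquad\mathcal G(P_n)=O(\epsilon_n).\tag{10}$$

*Case (i).* Call $j$ *fading* if $c_j^{(n-3)}<1/2$. By (8), its mass at step $n-3$ is $O(\epsilon_n)$. Since $c_j\le C$, the same holds up to step $n$.

For every other $j$, the density $\pi_j^{(n-2)}$ is uniformly bounded. By Lemma 1(a), $\pi_j^{(n-1)}$ and $\pi_j^{(n)}$ are then uniformly bounded above and away from zero.

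Pass to a subsequence on which the fading set is constant, the masses and multipliers at steps $n-1$ and $n$ converge, and the nonfading $\pi_j^{(n-1)}$ converge weak-star. By Lemma 1(b), the nonfading $d_j^{(n-1)}$ converge uniformly. So do $Z^{(n-1)}$, and then the nonfading $\pi_j^{(n)}$ and $g_j^{(n)}$.

Let $P_n$ consist of $\lambda_n$ and the nonfading clusters of $w^{(n)}$. Since $e^{-\lambda d}$ and $d\,e^{-\lambda d}$ are bounded, deleting the fading clusters changes $Z$, the remaining $a_j$, and $\sum_jr_j\mathbb E_p[a_jd_j]$ by $O(\epsilon_n)$. Now (8) and (9) give (10).

*Case (ii).* Here $d$ is uniformly bounded. For $n\ge1$, all $\pi_t$ therefore lie in a fixed compact set of positive vectors, and all $g_t$ lie in a compact subset of $L^\infty(q)$.

By Carathéodory's theorem, we can choose $|\mathcal X|+3$ clusters and probability weights that preserve the means of $e^{-\lambda_nd_t}$, $\mathbb E_p[a_td_t]$ and $h_t$. This leaves $Z$ and $a_t$ unchanged, so (8) and (9) give (10). Compactness provides a convergent subsequence.

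*Case (iii).* Identify a decoder with a number $z\in(0,1)$. The quantities $d_t,a_t,c_t,h_t,g_t$ depend on $t$ only through $z$, and $A^*\pi_t$ is uniformly bounded. Write $c_n(z)$ for $c_t$ at step $n$.

By regularity, every $s_x$ charges both letters. Dominated convergence then gives $c_n(z)\to0$ as $z\to0$ or $1$, uniformly in $n$. Choose a compact interval $\mathcal K\subset(0,1)$ with $c_n\le1/2$ outside its interior. Let $\mu_n$ be the law of $z_T$ restricted to $\mathcal K$. By (8), the omitted mass is $O(\delta_n)$.

The functions $z\mapsto d_z(x)$ and $c_n$ are holomorphic on the strip $0<\operatorname{Re}z<1$, and locally bounded uniformly in $x$ and $n$. Along a subsequence, $c_n\to c\not\equiv1$ locally uniformly. Choose a contour around $\mathcal K$ in the strip, symmetric about the real axis, on which $c\ne1$.

Let $Q_n$ be the real monic polynomial whose zeros are those of $c_n-1$ inside the contour, with multiplicity. By Hurwitz's theorem, its degree $\ell$ is eventually constant, and $|Q_n|$ is bounded above and away from zero on the contour. The maximum principle for $Q_n/(c_n-1)$ gives $|Q_n|\le C|c_n-1|$ on $\mathcal K$. Hence $\int Q_n^2\,d\mu_n=O(\delta_n)$.

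By Carathéodory's theorem, there is a measure $\mu_n'$ with at most $2\ell+3$ atoms in $\mathcal K$ that has the same moments of orders $0,\dots,2\ell$ and the same integral of $h$. For $\phi$ holomorphic on the strip, Hermite's formula gives a polynomial $\tilde\phi$ of degree less than $2\ell$ with
$$\phi(z)-\tilde\phi(z)=\frac{Q_n(z)^2}{2\pi\mathrm i}\oint\frac{\phi(\zeta)\,d\zeta}{Q_n(\zeta)^2(\zeta-z)} .$$
Therefore $\int\phi\,d(\mu_n-\mu_n')=O(\delta_n)$, uniformly over families of $\phi$ bounded on the contour. Apply this to $e^{-\lambda_nd_z(x)}$ and $d_z(x)e^{-\lambda_nd_z(x)}$. By (8) and (9), the point formed by $\mu_n'$ and $\lambda_n$ satisfies (10). A further subsequence converges, which proves the claim.

*The rate.* In (10) we have $V(P_n)\to F_*$ and $u_{n+1}\le|V(P_n)-F_*|+O(\epsilon_n)$. Lemma 5 thus gives $\theta\in(1,2)$ and $C$ with
$$u_{n+1}^\theta\le C(u_{n-3}-u_{n+1})\tag{11}$$
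along the subsequence. It follows that (11) holds for all large $n$, for some such $\theta$ and $C$. Otherwise there would be $n_k\to\infty$ with $u_{n_k+1}^{2-1/k}>k\,\epsilon_{n_k}$, contradicting the claim.

We finish by the standard argument of [16]. Let $y_k=u_{4k}$, which we may assume positive. If $y_{k+1}\ge y_k/2$, then (11) gives $y_{k+1}^{1-\theta}-y_k^{1-\theta}\ge(\theta-1)2^{-\theta}/C$. Otherwise this difference is at least $(2^{\theta-1}-1)y_0^{1-\theta}$. Hence $u_n=O(n^{-1-2\gamma})$, where $1+2\gamma=1/(\theta-1)$.

By the Cauchy–Schwarz inequality, $\sum_{n\le k<2n}\sqrt{\delta_k}\le\sqrt{nu_n}=O(n^{-\gamma})$. Summing over dyadic blocks and applying Lemma 4 completes the proof. ∎

**Corollary 1.** *For a regular source satisfying (i), (ii) or (iii), the BA iteration $w^{(n+1)}=(w^{(n)})^\lambda$ with any fixed $\lambda>0$ converges from every positive encoder with finite $F$. The limit is a fixed point, and the error is $O(n^{-\gamma})$ for some $\gamma>0$.*

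*Proof.* Let $\Phi_n=F_n-\lambda\sigma(w^{(n)})$, which is bounded below. By (4),
$$\Phi_{n+1}\le L_n(\lambda)=\Phi_n-D(w^{(n)}\|w^{(n+1)}).$$
The proof of Lemma 5 applies with $\lambda$ frozen and the first term of $\mathcal G$ omitted. The estimates (10) used the equation $L_n'(\lambda_n)=0$ only for that term. Hence the proof of Theorem 1 applies with $\Phi_n$ in place of $F_n$. The limiting argument of Lemma 4 then gives $D(w^*\|(w^*)^\lambda)=0$. ∎

### C. Boundedness of the Multipliers

Call a threshold $I$ *exceptional* if some run of ABP has unbounded multipliers. Call an encoder a *hard fixed point* if it sends almost every $x$ only to clusters that minimize its own metric $d_j(x)$ among the clusters of positive mass.

**Lemma 6.** *(a) If $\mathcal X$ is finite, there are finitely many exceptional thresholds. If $|\mathcal X|=2$, there are none.*

*(b) If the source is regular and $\mathcal T$ is finite, every exceptional threshold is the value of $I(T;Y)$ at a hard fixed point.*

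*(c) The values in (b) form a Lebesgue null set if $\mathcal Y$ is finite and the random vector $s_X$ has a $C^\infty$ density on the closed simplex. The same holds if $X$ has a positive $C^\infty$ density on a compact interval and $Y$ is $X$ plus independent Gaussian noise.*

*Proof.* In (a) and (b), pass to a subsequence with $\lambda_n\to\infty$.

(a) By Lemma 2 and (7), there are feasible positive encoders with $N_0$ clusters whose gaps at $\lambda_n$ tend to zero. We may assume that they converge to some $\bar w$. By (5), their updates also converge to $\bar w$, and $\sigma(\bar w)=0$.

If $\bar w_{ji}$ and $\bar w_{li}$ are positive, the update formula shows that $\lambda_n(d_{ij}-d_{il})$ is bounded, so $\bar d_{ij}=\bar d_{il}$. Every encoder $v$ supported within the support of $\bar w$ therefore has $\langle v,\bar d\rangle=\Delta$ and is feasible. Thus $I$ is the minimum of $I(T;Y)$ over one of the finitely many faces of the encoder polytope.

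If $|\mathcal X|=2$, this minimum is $0$ when the face allows the two letters to share a cluster, and $I(X;Y)$ otherwise. Both values are excluded.

(b) Let $\bar w$ be a weak-star subsequential limit, and let $J$ be its set of clusters of positive mass. Since $L_n(\lambda_n)\ge0$ and $Z\ge r_je^{-\lambda d_j}$, we have $\Delta\le\mathbb E_p\min_Jd_j^{(n)}+O(1/\lambda_n)$. Lemma 1(b) and feasibility give
$$\Delta\le\mathbb E_p\min_J\bar d_j\le\langle\bar w,\bar d\rangle\le\Delta .$$
Equality holds throughout, which proves (b).

(c) Merge clusters with equal decoders. In the first case ties have probability zero, so the decoders of a hard fixed point form a critical point of $z\mapsto\mathbb E\min_jD(s_X\|z_j)$, with value $I(X;Y)-I(T;Y)$. The cells of this minimum are polytopes cut out by linear forms whose coefficients are analytic in $z$.

Stratify the parameter space into countably many analytic manifolds on which all minors of the coefficient matrix, including the rows defining the simplex, have constant sign. On each stratum the cells have fixed combinatorial type and analytic vertices, so the function is $C^\infty$ there. Sard's theorem applies on each stratum.

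In the second case, $d_j-d_l$ is the Gaussian convolution of a nonzero function of at most linear growth. It is therefore analytic and not identically zero. A hard fixed point is thus described by finitely many switching points and a finite pattern of labels. For each pattern, $I(T;Y)$ is a $C^\infty$ function of the switching points. Its partial derivatives are multiples of the differences $d_j-d_l$ at those points, so they vanish. Sard's theorem applies again. ∎

### D. Convergence Analysis for Finite Sources

We now remove both regularity and the bound on the multipliers. A set or function is *definable* if it is described by a first-order formula using real constants, arithmetic, order and $\exp$. By Wilkie's theorem [17], these sets form an o-minimal structure. Consequently, a definable function of one variable is $C^1$ and monotone between finitely many points, and every definable family of nonempty sets has a definable selection [18].

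Call a function of $\tau\downarrow0$ *negligible* if it is $O(\tau^k)$ for every $k$, and write $\approx$ for equality up to a negligible term. A bounded definable function $h$ has the following properties near zero.

- The derivative $h'$ is integrable, since $h$ is monotone.
- If $h$ is negligible, then so is $h'$. Otherwise $|h'|\ge\tau^k$ eventually for some $k$, and integration gives a contradiction.
- If $h\ge0$ is not negligible, then $h\ge\tau^k$ for some $k$, and $|h'|\le Ch/\tau$. Indeed, $\tau h'/h$ has a limit, and an infinite limit would make $h$ negligible or unbounded.

**Lemma 7.** *Let all three alphabets be finite. Let $(w(\tau),\lambda(\tau))$ be a definable curve of positive feasible encoders and nonnegative multipliers, with $F(w(\tau))=F^\circ\pm\tau$. Then $e(w(\tau),\lambda(\tau))^{-1/2}$ is integrable near $\tau=0$.*

*Proof.* We may assume $e\le1$. Let $\mathcal S$ be the set of pairs $(i,j)$ for which $w_{ji}$ is not negligible, and let $J$ be the set of clusters occurring in $\mathcal S$. Let $\hat w\approx w$ be obtained by deleting the other entries and renormalizing.

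Since $z_j\ge p_iw_{ji}s_i$, we have $d_{ij}\le-\log(p_iw_{ji})$. Thus $d_{ij}=O(\log(1/\tau))$ on $\mathcal S$. Off $\mathcal S$, both $w_{ji}d_{ij}$ and $w_{ji}'d_{ij}=2(\sqrt{w_{ji}})'\sqrt{w_{ji}}\,d_{ij}$ are negligible.

Consider any definable curve of encoders $v\approx w$ supported on $\mathcal S$. For a small constant $c_0$ and $|\eta|\le c_0\tau$, the matrix $v_\eta=v+\eta v'$ is an encoder with $v/2\le v_\eta\le2v$. We construct such a curve for which, uniformly in $\eta$,
$$\lambda(\langle v_\eta,d\rangle-\Delta)\le2e+\text{negligible}.\tag{12}$$

*Case 1: $\lambda\le\tau^{-k}$ for some $k$.* Take $v=\hat w$. Since $\langle w,d'\rangle=-\sum_jr_j\sum_kz_{kj}'=0$, we have $\langle w',d\rangle=-\sigma'$. Hence $\langle v_\eta,d\rangle-\Delta\approx-\sigma-\eta\sigma'$. The right side is negligible if $\sigma$ is, and otherwise it is nonpositive for small $c_0$. This gives (12).

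*Case 2: $1/\lambda$ is negligible.* By (5), $\sigma\approx0$. For $(i,j),(i,l)\in\mathcal S$, move mass $\min(w_{ji},w_{li})$ of letter $i$ between these two clusters, toward the smaller metric. Inequality (6) for the resulting encoder gives
$$\lambda p_i\min(w_{ji},w_{li})\,|d_{ij}-d_{il}|=O(\log(1/\tau)).$$
Thus $d_{ij}\approx d_{il}$.

Let $\hat r,\hat z,\hat d$ belong to $\hat w$. Then $\hat z_j\approx z_j$ on $J$ and $\hat d\approx d$ on $\mathcal S$. Each $\hat z_{kj}$ is either identically zero or not negligible. Summing over the nonzero entries,
$$\sum_{j\in J}\hat r_j\sum_k\frac{(\hat z_{kj}')^2}{\hat z_{kj}}=-\langle\hat w',\hat d'\rangle\approx0,$$
because $\hat d_{ij}'\approx\hat d_{il}'$ on $\mathcal S$, $\sum_j\hat w_{ji}'=0$ and $\hat w'=O(1/\tau)$.

It follows that $\hat z_j\approx\bar z_j$ for a constant vector $\bar z_j$ with the same support. The constants $\bar d_{ij}=D(s_i\|\bar z_j)$ satisfy $\bar d_{ij}\approx d_{ij}$ on $\mathcal S$, so they do not depend on $j$ there. Hence $\langle v,\bar d\rangle$ has the same value for all encoders $v$ supported on $\mathcal S$. This value is $\Delta$, since $\langle\hat w,\bar d\rangle\approx\langle w,d\rangle\approx\Delta$.

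Let $\mathcal P$ be the polytope of encoders $v$ supported on $\mathcal S$ with $\sum_ip_iv_{ji}(s_i-\bar z_j)=0$ for all $j\in J$. It contains $\lim w(\tau)$, and $w$ violates its constraints negligibly. By Hoffman's bound [19], the distance to a nonempty polyhedron is at most a constant times the constraint violation. The Euclidean projection $v$ of $w$ onto $\mathcal P$ therefore satisfies $v\approx w$.

For $\tilde v\in\mathcal P$ with marginal $\tilde r$,
$$\langle\tilde v,d\rangle-\Delta=\sum_{j\in J}\tilde r_jD(\bar z_j\|z_j)=:Q(\tilde v).$$
The reflection $2w-v$ is an encoder. It satisfies $f(2w-v,r)\approx F(w)$ and $\langle2w-v,d\rangle-\Delta=-2\sigma-Q(v)$. By (6), $\lambda Q(v)\le e+\text{negligible}$. Since $v_\eta\in\mathcal P$ and $Q(v_\eta)\le2Q(v)$, we obtain (12).

*Conclusion.* Let $\omega=1+\sum_{\mathcal S}|(\sqrt{v_{ji}})'|$, which is integrable and $O(1/\tau)$. At $\eta=0$, the function $\eta\mapsto f(v_\eta,r)$ has value $\approx F(w)$ and derivative
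$$\sum_{\mathcal S}p_iv_{ji}'\log\frac{v_{ji}}{r_j}\approx\frac d{d\tau}F(v)\approx\pm1 .$$
Its second derivative is $\sum_{\mathcal S}p_i(v_{ji}')^2/(v_\eta)_{ji}\le8\omega^2$. Take $\eta=\mp\kappa$, where $\kappa=\min\{c_0\tau,1/(8\omega^2)\}$. Then (6) and (12) give
$$3e\ge\kappa-4\kappa^2\omega^2-\text{negligible}\ge\kappa/2-\text{negligible}.$$
Since $\kappa\ge\tau^2/C$, eventually $e\ge\kappa/7$. Thus $e^{-1/2}\le C(\tau^{-1/2}+\omega)$, which is integrable. ∎

**Theorem 2.** *For every finite source and every $0<I<I(X;Y)$, there is a constant $C$ such that*
$$\sum_n\sqrt{F_n-F_{n+1}}\le C$$
*for every alphabet $\mathcal T$ and every positive feasible initialization. In particular, at most $C/\sqrt\epsilon$ iterations decrease $F$ by more than $\epsilon$. The iterates converge to a feasible $w^*$ along a trajectory of length at most $\sqrt2\,C$, and $F_n-F(w^*)=o(1/n)$. For all but finitely many $I$, the limit is self-consistent.*

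*Proof.* Let $M=|\mathcal X|$. For $y\in[0,\log M]$, define
$$m(y)=\min\big\{1,\ \inf e(w,\lambda)\big\},$$
where the infimum is over $\lambda\ge0$ and positive feasible $w$ with $N_0$ clusters and $F(w)=y$. This function is definable and depends only on the source and $I$. By Lemma 2 and (7), $\delta_n\ge m(F_n)$.

We first show that $m^{-1/2}$ is integrable. Fix a value $F^\circ$ and one side of it. Either $m=1$ near $F^\circ$ on that side, or definable selection gives a curve as in Lemma 7 with $e\le m(F^\circ\pm\tau)+\tau^2$. In the latter case $(m+\tau^2)^{-1/2}$ is integrable. This forces $m>\tau^2$ eventually, so $m^{-1/2}$ is integrable on that side. Compactness gives integrability on $[0,\log M]$.

Choose $k$ points between which $m$ is monotone, and put $J_n=\int_{F_{n+1}}^{F_n}m^{-1/2}$. At most $2k$ of the nondegenerate intervals $[F_{n+1},F_n]$ contain one of these points. Consider any other nondegenerate interval.

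- If $m$ is nondecreasing on it, then $m\le\delta_n$ there, so $\sqrt{\delta_n}\le J_n$.
- If $m$ is nonincreasing on it, then $m\le\delta_{n+1}$ there, so $\delta_n\le J_n\sqrt{\delta_{n+1}}$.

In both cases $2\sqrt{\delta_n}\le\sqrt{\delta_{n+1}}+2J_n$. Summing over a finite range and using $\delta_n\le\log M$, we obtain
$$\sum_n\sqrt{\delta_n}\le2\int_0^{\log M}m^{-1/2}+(4k+1)\sqrt{\log M}.$$

Convergence and self-consistency now follow from Lemmas 4 and 6(a). Also $F(w^*)=F_*$, since $I(T;X)$ is continuous in total variation for finite $\mathcal X$.

Finally, $m(F_*+\tau)/\tau^2$ has a limit as $\tau\downarrow0$, and integrability forces this limit to be infinite. Unless $u_n$ eventually vanishes,
$$\frac1{u_{n+1}}-\frac1{u_n}\ge\frac{m(F_*+u_n)}{u_n^2}\to\infty .$$
Hence $u_n=o(1/n)$. ∎

## V. Optimality of the Limit

### A. Global Optimality for Binary Observations

The next result includes the jointly Bernoulli model tested in [2], as well as binary inputs in Gaussian noise. It uses the concavity of the Le Cam divergence in the prior; see [20]. Tang and Chen [21] use the same sign pattern of a second derivative to bound the cardinality of optimal representations.

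**Theorem 3.** *Let $|\mathcal X|=2$, with $D(s_1\|s_2)$ and $D(s_2\|s_1)$ finite, and let $\mathcal Y$ and $\mathcal T$ be arbitrary. For every $0<I<I(X;Y)$ and every positive feasible initialization, ABP converges to a global minimizer of (1), at the rates of Theorem 1.*

*Proof.* By Theorem 1 and Lemma 6(a), the iterates converge to a self-consistent $w^*$, with some $\lambda$ and $Z$. For $\nu\in[0,1]$, put $(\nu_1,\nu_2)=(1-\nu,\nu)$, $z_\nu=\nu_1s_1+\nu_2s_2$, and
$$\psi(\nu)=\sum_i\nu_i\Big[\log\frac{\nu_i}{p_i}+\lambda D(s_i\|z_\nu)+\log Z(i)\Big].$$
Almost every posterior of $w^*$ lies in $(0,1)$ and makes both brackets vanish. At such a posterior $\psi=\psi'=0$. Since $I>0$, there are two distinct such posteriors.

Using densities with respect to $q$, differentiation gives
$$\nu(1-\nu)\psi''(\nu)=1-\lambda\int\frac{\nu(1-\nu)(s_1-s_2)^2}{z_\nu}\,dq=1-\lambda+\lambda\int\frac{s_1s_2}{z_\nu}\,dq .$$
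By Rolle's theorem, $\psi''$ has two zeros strictly between the two posteriors. Hence $\lambda>0$, and the right side is strictly convex. So $\psi$ is successively convex, concave and convex, with a double zero in each convex part. It follows that $\psi\ge0$ on $[0,1]$.

Averaging $\psi$ over the posteriors of any feasible encoder $v$ gives
$$0\le F(v)+\lambda\Delta+\mathbb E_p\log Z=F(v)-F(w^*).\qquad∎$$

### B. Failure of Local Optimality for Ternary Observations

Let $|\mathcal Y|=|\mathcal T|=2$, and take
$$p=\big(\tfrac15,\tfrac25,\tfrac25\big),\qquad P(Y=1|X=\cdot)=\big(\tfrac16,\tfrac12,\tfrac34\big),\qquad I=h_b\big(\tfrac8{15}\big)-h_b\big(\tfrac13\big),$$
where $h_b$ is the binary entropy.

**Theorem 4.** *For this source, ABP converges from a nonempty open set of initializations to an encoder that is neither a local minimum nor self-consistent.*

*Proof.* Write $P(T=1|X=\cdot)=(1-\epsilon_1,\frac12+\alpha,\epsilon_3)$ and $\epsilon=\epsilon_1+\epsilon_3$. Let $\bar w$ be the encoder with $\alpha=\epsilon=0$. It has masses $(\frac25,\frac35)$, decoders $(\frac13,\frac23)$, and $\sigma(\bar w)=0$.

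Near $\bar w$, the function $\sigma$ is analytic, and moving mass of letter $i$ to cluster 1 changes it at rate $p_i(d_{i2}-d_{i1})$. At $\bar w$, letter 2 is tied, while letters 1 and 3 strictly prefer their own clusters. The decoders vary with $\alpha$ to first order, so $\partial_\alpha^2\sigma>0$. Hence
$$\sigma=\kappa_0\alpha^2-\kappa_1\epsilon_1-\kappa_3\epsilon_3+O(|\alpha|^3+|\alpha|\epsilon+\epsilon^2),\qquad\kappa_0,\kappa_1,\kappa_3>0.\tag{13}$$
Fix a small $\alpha_0$. Feasible points in the box $|\alpha|,\epsilon\le\alpha_0$ satisfy $\epsilon\le C\alpha^2<\alpha_0$. Since $F=h_b(r_1)-\sum_ip_ih_b(w_{1i})$, they also satisfy
$$|F-F(\bar w)-\kappa\alpha|\le\kappa|\alpha|/2,\qquad\kappa=\tfrac25\log\tfrac32 .\tag{14}$$
Points with $\epsilon=0$ and small $\alpha<0$ are feasible and have smaller $F$. So $\bar w$ is not a local minimum of (1) or of (3). It is not self-consistent either, because every $\bar w^\lambda$ is positive.

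Let $\mathcal U$ consist of the positive feasible points of the box with $\alpha>0$ and $F<F(\bar w)+\kappa\alpha_0/2$. It has nonempty interior. If $w^{(n)}\in\mathcal U$, every $v$ on the segment from $w^{(n)}$ to $w^{(n+1)}$ is positive, satisfies $\langle v,d^{(n)}\rangle\le\Delta$, and has $F(v)\le F_n$ by convexity. By (13) and (14), the segment cannot reach $\alpha=0$, $\alpha=\alpha_0$ or $\epsilon=\alpha_0$. Thus $\mathcal U$ is invariant.

By Theorem 2, a run in $\mathcal U$ converges to a feasible $w^*$ with $\alpha^*\ge0$. Suppose $\alpha^*>0$. Then $d_{22}^*-d_{21}^*=\partial_\alpha\sigma/p_2$ is positive and of order $\alpha^*$. The update of letter 2 reads
$$\log\frac{w_{12}^{(n+1)}}{w_{22}^{(n+1)}}=\log\frac{r_1^{(n)}}{r_2^{(n)}}+\lambda_n\big(d_{22}^{(n)}-d_{21}^{(n)}\big).$$
The two ratios are close to $1$ and $2/3$, so $\lambda_n$ converges to a number of order $1/\alpha^*$. The updates of letters 1 and 3 then give $\epsilon^*\le Ce^{-c/\alpha^*}$, with constants independent of $\alpha_0$.

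For small $\alpha_0$, (13) now yields $\sigma(w^*)>0$. This contradicts $\lambda_n\sigma(w^{(n)})\le\delta_n\to0$. Hence $\alpha^*=0$ and $w^*=\bar w$. ∎

By Lemma 4, the multipliers of these runs are unbounded. The exceptional thresholds of Lemma 6(a) therefore do occur.

## VI. Conclusion

In this paper, we proved that ABP converges on every finite source, with a length bound that is uniform over initializations and bottleneck alphabets. On regular sources, ABP with bounded multipliers and BA both converge at a polynomial rate when $T$ is finite, $X$ is finite, or $Y$ is binary. The limit of ABP is globally optimal for regular sources with binary $X$, and need not be locally optimal for ternary $X$. Our results do not cover unbounded multipliers on infinite sources, non-regular infinite sources such as the untruncated jointly Gaussian pair, or non-binary $Y$ when $X$ and $T$ are both infinite.
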